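\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FIM}{\mathcal{I}}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\Basic}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}

\title{The Exact Fisher Rank of Deep Kolmogorov-Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter direction is Fisher-null when it has no first-order effect on the
predictions made for task inputs. For fixed-basis Kolmogorov-Arnold Networks
(KANs), Tavory and Feder showed that the null directions inside one edge are
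those of zero effective exposure. This leaves open whether different edges,
nodes, or layers can cancel one another. We determine the kernel of the full
Fisher matrix.

For the standard dictionary, B-splines together with one SiLU atom, we prove
that the kernel is a direct sum over nodes of kernels of unweighted one-layer
Gram matrices. This holds for every depth, all widths, every input density, and
all spline coefficients, provided the SiLU coefficients pass an explicit test.
For connected task support and almost every network whose activations stay in
the grid, we evaluate the rank and find the exact width at which exposure counts
cease to give it. Without SiLU, a hidden node that crosses $\kappa$ knots adds
exactly $\max(2-\kappa,0)$ null directions, for degree at least three and under
a width condition of optimal order. We also compute the rank of the empirical
Fisher matrix of a standard KAN at every sample size, and show that rank-free
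pruning of such a network can always be made lossless.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A fixed-basis Kolmogorov-Arnold Network (KAN) carries on each edge a linear
combination of B-splines and, in the standard design, one sigmoid linear unit
(SiLU)~\cite{kan}. The rank of its Fisher information matrix counts the
combinations of coefficients that the task can detect to first order.

Tavory and Feder computed this rank for one edge, with all other edges frozen
\cite{tf}. Their main theorem assumes that the dictionary is locally independent
and that the effective measure of the edge is nondegenerate on knot intervals.
It concludes that the kernel of the edge block is spanned by the atoms of zero
effective exposure.

Diagonal blocks do not determine the rank of a matrix. A constant can be moved
between two edges that enter the same node, so the full Fisher matrix can be
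singular when every edge block is positive definite. A change in one layer might
also be undone in a later layer. We ask for the complete list of such
cancellations.

With the SiLU atom present, the answer depends only on the forward pass. Let
$n_\ell$ be the width of layer~$\ell$ and let $\phi_\ell(X)$ collect the
dictionary atoms evaluated at its nodes. We prove
\[
\rank\FIM=\sum_{\ell=1}^{L}n_\ell\,
\rank\E\big[\phi_{\ell-1}(X)\phi_{\ell-1}(X)^\top\big].
\]
It suffices that $X$ has a density, that each hidden node has nonzero incoming
and outgoing SiLU coefficient vectors, and that the incoming vectors within a
layer are distinct up to sign. The spline coefficients are arbitrary. Without
SiLU, cancellations between layers do occur, and we count them by the knots that
each hidden node crosses.

\paragraph*{Contributions}
\begin{enumerate}
\item We extend the exact rank theorem of~\cite{tf} from one edge to a whole
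standard KAN of any depth and widths (Theorem~\ref{thm:kernel}). We then
evaluate the rank, with a sharp width threshold (Theorem~\ref{thm:count}).
\item We determine the full kernel for splines alone, at any depth, under a
width condition of optimal order (Theorem~\ref{thm:pure}).
\item We treat empirical measures, which can violate the nondegeneracy
hypothesis of~\cite{tf}, by a Schoenberg-Whitney type formula for the whole
network (Theorem~\ref{thm:sample}).
\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:geometry} introduces the layer Gram matrices and reduces
Fisher nullity to identities between analytic functions.
Section~\ref{sec:nulls} states the rank theorems, and
Section~\ref{sec:pruning} applies them to pruning.
Section~\ref{sec:discussion} discusses earlier work and what remains open. The
appendices contain the full proofs.

\section{Fisher Geometry of the Full Network}
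\label{sec:geometry}

\subsection{Tangents and layer Gram matrices}

The network has layers $V_0,\ldots,V_L$ of widths $n_0=n,n_1,\ldots,n_L=1$.
Layers $1,\ldots,L-1$ are hidden. The dictionary $b_1,\ldots,b_G$ is
\emph{pure} if it consists of the B-splines of degree~$k$ on a finite knot
sequence. It is \emph{augmented} if it also contains the SiLU atom
$S(z)=z\sigma(z)$, where $\sigma(z)=1/(1+e^{-z})$. We write $\Basic$ for the
open basic interval. On each knot interval in $\Basic$, the $k+1$ active
B-splines sum to one and form a basis of the polynomials of degree at most~$k$
\cite{deboor}.

Input nodes compute the coordinates of $x$. A node $v\in V_\ell$ computes
\[
h_v=\sum_{u\in V_{\ell-1}}f_{vu}(h_u),\qquad
f_{vu}=\sum_{i=1}^G\theta_{vui}b_i .
\]
The output node computes the predictor $\eta$. All $D$ coefficients are
trainable. We write $\alpha_{vu}$ for the coefficient of $S$ in $f_{vu}$, with
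$\alpha_{vu}=0$ in the pure case.

For a regular scalar observation family with information $0<w(\eta)<\infty$,
the Fisher matrix is~\cite{tf}
\[
\FIM=\E\big[w(\eta(X))\,J(X)J(X)^\top\big],\qquad J=\nabla_\theta\eta .
\]
Throughout, the task distribution $P_X$ has a Lebesgue density and the second
moments we display are finite. For an edge $e$ from $u$ to $v$, let
$\FIM^{(e)}$ be its diagonal block and let $W_v=\partial\eta/\partial h_v$. The
effective exposure of~\cite{tf} is
$\rho_i^{(e)}=\E[w(\eta)W_v^2\,\mathbf 1\{h_u\in\supp b_i\}]$.

A direction $a\in\R^D$ perturbs $f_{vu}$ by $g_{vu}=\sum_ia_{vui}b_i$. The
derivative $\dot h_v$ in direction $a$ is zero at the inputs and satisfies
\begin{equation}
\label{eq:tangent}
\dot h_v=\sum_{u\in V_{\ell-1}}
\big[f_{vu}'(h_u)\,\dot h_u+g_{vu}(h_u)\big].
\end{equation}
For $0\le\ell<L$, define
\[
\phi_\ell=\big(b_i(h_u)\big)_{u\in V_\ell,\ i\le G},\qquad
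\Gamma_\ell=\E[\phi_\ell\phi_\ell^\top],\qquad r_\ell=\rank\Gamma_\ell .
\]
Let $a_v$ be the part of $a$ on the edges entering $v$. The space of
\emph{forward nulls} is
\[
\Null=\{a:\ a_v\in\ker\Gamma_{\ell-1}\text{ for all }1\le\ell\le L,\
v\in V_\ell\}.
\]
Its codimension is $\sum_\ell n_\ell r_{\ell-1}$. Neither $w$ nor any
downstream derivative enters its definition.

\subsection{Cells and analytic pieces}

The knots divide $\R$ into finitely many half-open intervals, and we take
splines to be right-continuous. A \emph{pattern} $c$ assigns one interval to
each non-output node. Its \emph{cell} is the set of inputs at which each node
lies in its assigned interval. The cell is \emph{visited} if it has positive
probability.

Replacing the spline part of each edge by its polynomial on the assigned
interval gives the \emph{piece} of~$c$. This is a network with edge functions
$\alpha_{vu}S+p_{vu}$, where $\deg p_{vu}\le k$. Its nodes are real-analytic on
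all of $\R^n$ and agree with the original nodes on the cell.

\begin{proposition}[Reduction to pieces]
\label{prop:pieces}
Suppose every hidden node is nonconstant in every visited piece. Then $J(X)$
exists almost surely and equals the gradient of the piece containing~$X$.
Moreover:
\begin{enumerate}
\item $a\in\ker\FIM$ if and only if $\dot\eta\equiv0$ in every visited piece;
\item $a\in\Null$ if and only if $\dot h_v=0$ almost surely for every node~$v$.
\end{enumerate}
In particular, $\Null\subseteq\ker\FIM$.
\end{proposition}

\begin{proof}
The zero set of a nonzero analytic function is Lebesgue-null. Hence, almost
surely, no non-output node sits at a knot. The pattern is then locally constant
in $(x,\theta)$, which proves the first claim. Item~1 follows from
$a^\top\FIM a=\E[w\dot\eta^2]$ and analyticity. By~\eqref{eq:tangent} and
induction on the layer, all $\dot h_v$ vanish almost surely exactly when all
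the sums $\sum_ug_{vu}(h_u)=a_v^\top\phi_{\ell-1}$ do. This is item~2.
\end{proof}

\section{Fisher Nulls}
\label{sec:nulls}

\subsection{Splines with a SiLU atom}

In a piece, call two nodes of one layer \emph{clones} if
$h_u\equiv\pm h_{u'}$. This partitions each layer into clone classes. We call a
network with the augmented dictionary \emph{irreducible} if two conditions hold
in every visited piece.
\begin{enumerate}
\item[(I1)] For each hidden node $v$, some clone class $C$ of the preceding
layer has $\sum_{u\in C}\alpha_{vu}\ne0$.
\item[(I2)] For each clone class $C$ of hidden nodes, the outgoing vectors
$(\alpha_{vu})_v$, $u\in C$, are linearly independent.
\end{enumerate}

\begin{theorem}[Exact network kernel]
\label{thm:kernel}
Consider the augmented dictionary, with any degree, knots, depth, and widths.
\begin{enumerate}
\item[(a)] If the network is irreducible, then
\begin{equation}
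\label{eq:kernel}
\ker\FIM=\Null,\qquad \rank\FIM=\sum_{\ell=1}^Ln_\ell\,r_{\ell-1}.
\end{equation}
\item[(b)] Suppose (I1) holds and (I2) fails in a visited piece whose assigned
intervals have their interiors in~$\Basic$. Then \eqref{eq:kernel} fails when
$P_X$ is conditioned on that cell.
\item[(c)] Suppose every hidden node has nonzero incoming and outgoing SiLU
coefficient vectors, and the incoming vectors in each hidden layer are distinct
up to sign. Then no piece has two distinct nodes that are clones, and the
network is irreducible for all spline coefficients and every $P_X$.
\end{enumerate}
\end{theorem}

The main step uses the identity $S'=\sigma+z\sigma-z\sigma^2$.
In~\eqref{eq:tangent}, the square $\sigma(h_u)^2$ arises only from
$f_{vu}'(h_u)\dot h_u$, and no perturbation $g_{vu}$ can supply it. We show that
these squares are independent over a field containing everything computed
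earlier in the network, including the tangents $\dot h_u$. A zero tangent in one
layer therefore forces a zero tangent in the layer before it.
Appendix~\ref{app:kernel} gives the proof.

In an irreducible network, $W_v\ne0$ almost surely. Otherwise $W_v\equiv0$ in
some visited piece. After conditioning on its cell, the SiLU coordinate of an
edge entering $v$ would lie in $\ker\FIM\setminus\Null$. Thus an atom of an
irreducible network has zero exposure only when the data miss its support.

\subsection{Counting from exposures}

We next evaluate the ranks $r_\ell$. In the \emph{connected setting}, $k\ge2$,
the knots in $\Basic$ are simple, and $P_X$ is equivalent to Lebesgue measure on
a bounded connected open set~$\Omega$. Let $\Theta$ be the set of parameters for
which every non-output node maps $\Omega$ into~$\Basic$.

A node $u$ \emph{crosses} a knot if the knot is interior to the interval
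$h_u(\Omega)$. Let $\kappa_u$ be the number of knots it crosses. Put $s=1$ for
the augmented dictionary and $s=0$ for the pure one, and define
\[
G_u=\kappa_u+k+1+s,\qquad
\bar r_\ell=1+\sum_{u\in V_\ell}(G_u-1).
\]
For almost every $\theta\in\Theta$, each edge leaving $u$ has exactly $G_u$
exposed atoms (Appendix~\ref{app:count}). The number $\bar r_\ell$ adds these
counts while counting the constant function once.

Let $F_\ell$ be the space of functions on $\Omega$ spanned by the entries of
$\phi_\ell$. Let $F_\ell^j$ be the span of the products of $j$ elements of
$F_\ell$, with $F_\ell^0=\R$, and set
$d_{\ell,j}=\dim F_\ell^j-\dim F_\ell^{j-1}$. We write $t_+=\max(t,0)$.

\begin{theorem}[Exact rank at all widths]
\label{thm:count}
Consider the augmented dictionary in the connected setting. For almost every
$\theta\in\Theta$, \eqref{eq:kernel} holds with $r_0=\bar r_0$ and
\begin{equation}
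\label{eq:layer}
r_\ell=\bar r_\ell-\sum_{j=1}^k(n_\ell-d_{\ell-1,j})_+,
\qquad 1\le\ell<L .
\end{equation}
For these parameters, the identity
\begin{equation}
\label{eq:count}
\rank\FIM=\sum_e\#\{i:\rho_i^{(e)}>0\}-\sum_{\ell=1}^Ln_\ell(n_{\ell-1}-1)
\end{equation}
holds if and only if $n_\ell<\bar r_{\ell-1}$ for every hidden layer. In
particular, it holds when $n_\ell\le(k+1)n_{\ell-1}$ for every hidden layer.
\end{theorem}

The first sum in~\eqref{eq:count} is the total of the edge ranks
from~\cite{tf}. The second counts transfers of constants between edges entering
one node. Below the threshold, these transfers and the unexposed coordinates
span the whole kernel. For example, a cubic $2\to5\to1$ network with five grid
intervals has $135$ coefficients. When all atoms are exposed, every edge block
is nonsingular, and the full rank is $126$ for almost every such network.

The proof, in Appendix~\ref{app:count}, shows that neither SiLU terms nor breaks
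at knots can cancel within a layer. Only relations among the powers $h_u^j$
remain, and \eqref{eq:layer} counts them.

\subsection{Splines alone}

Without SiLU, an affine change of a hidden coordinate can be absorbed by the
outgoing edges if it fixes the knots that the node crosses. The next theorem
shows that nothing else cancels between layers. Let
$m_\ell=\min(n_0,\ldots,n_{\ell-1})$, and consider the condition
\begin{equation}
\label{eq:width}
n_\ell\le m_\ell\quad\text{or}\quad
m_\ell\,n_\ell<\binom{m_\ell+k-1}{k}
\qquad\text{for every hidden layer }\ell .
\end{equation}
It covers all nonincreasing widths. For cubic splines it also allows
$n_\ell<(m_\ell+1)(m_\ell+2)/6$.

\begin{theorem}[Exact rank via knot crossings]
\label{thm:pure}
Consider the pure dictionary in the connected setting, with $k\ge3$, and
assume~\eqref{eq:width}. The following hold for almost every $\theta\in\Theta$.
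For each $a\in\ker\FIM$ and each hidden node $u$, we have
$\dot h_u=\lambda_u(h_u)$ on $\Omega$, where $\lambda_u$ is affine and vanishes
at every knot crossed by~$u$. Every such family $(\lambda_u)$ occurs, and it
determines $a$ modulo~$\Null$. Hence
\begin{equation}
\label{eq:pure}
\rank\FIM=\sum_{\ell=1}^Ln_\ell\,r_{\ell-1}
-\sum_{u\text{ hidden}}(2-\kappa_u)_+ .
\end{equation}
Here $r_\ell=\bar r_\ell$ for all $\ell<L$ if and only if
$n_\ell<\bar r_{\ell-1}$ for every hidden layer.
\end{theorem}

Under these hypotheses, \eqref{eq:kernel} holds for splines alone exactly when
every hidden node crosses at least two knots. Appendix~\ref{app:pure} compares
leading terms to obtain the affine relation in each piece, and then glues the
pieces. It also shows that the theorem is false for $k=2$, and that the order
$m_\ell^{k-1}$ allowed by~\eqref{eq:width} cannot be raised.

\subsection{Finite samples}

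Fix $\theta$, draw $X_1,\ldots,X_N$ independently from $P_X$, and let
$\widehat\FIM=N^{-1}\sum_tw(\eta(X_t))J(X_t)J(X_t)^\top$. For
$T\subseteq\{1,\ldots,N\}$, let $r_\ell(T)$ be the rank of $\Gamma_\ell$ when
$P_X$ is conditioned on the union of the cells containing the $X_t$, $t\in T$.
Set $r_\ell(\emptyset)=0$.

Say that sample $t$ \emph{hits} the pair $(u,i)$ if $b_i(h_u(X_t))\ne0$. Let
$G_\ell(T)$ count the pairs with $u\in V_\ell$ that are hit by~$T$. At each
node, link two B-splines if one sample of $T$ hits both. The connected
components of the hit B-splines are the \emph{clusters} of that node. Let
$M_\ell(T)$ be the zero-one matrix with a row for each $t\in T$ and a column for
each cluster in layer~$\ell$, recording which samples hit which clusters.

\begin{theorem}[Exact empirical rank]
\label{thm:sample}
For an irreducible network and every $N$, almost surely
\begin{equation}
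\label{eq:sample}
\rank\widehat\FIM=\min_{T\subseteq\{1,\ldots,N\}}
\Big\{N-|T|+\sum_{\ell=1}^Ln_\ell\,r_{\ell-1}(T)\Big\}.
\end{equation}
Suppose also that $k\ge2$ and $n_\ell\le(k+1)n_{\ell-1}$ for every hidden layer.
Then, for almost every $\theta$ whose non-output nodes lie almost surely
in~$\Basic$, we have almost surely
\begin{equation}
\label{eq:clusters}
r_\ell(T)=G_\ell(T)-\dim\ker M_\ell(T)\qquad\text{for all }\ell<L\text{ and }T.
\end{equation}
\end{theorem}

In the second case the rank is a function of the knot intervals occupied by the
samples alone. No connectedness is assumed. For a single spline edge, the
analogue of~\eqref{eq:sample} is the matching form of the Schoenberg-Whitney
theorem~\cite{sw}. The proof, in Appendix~\ref{app:sample}, combines
Theorem~\ref{thm:kernel} with Rado's transversal theorem.

\section{Consequences for KAN Pruning}
\label{sec:pruning}

Tavory and Feder point out that a deletion can preserve the rank of an edge
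block and still change the network function~\cite{tf}. For an irreducible
network, a deletion that preserves the full rank can always be compensated
exactly.

Let $R$ be a set of retained coordinates and let $R_v$ be its part on the edges
entering~$v$. We use subscripts $R$ and $R_v$ for principal submatrices.

\begin{proposition}[Rank-free pruning is lossless after refitting]
\label{prop:prune}
For an irreducible network,
\[
\rank\FIM_R=\sum_{\ell=1}^L\sum_{v\in V_\ell}\rank(\Gamma_{\ell-1})_{R_v}.
\]
If $\rank\FIM_R=\rank\FIM$, then some parameter supported on $R$ computes the
same value at every node almost surely. It is found by one linear least-squares
fit per node.
\end{proposition}

\begin{proof}
The kernel of a principal submatrix of a positive semidefinite matrix consists
of the null vectors supported on the retained coordinates. The formula
therefore follows from $\ker\FIM=\Null$. If the ranks agree, each summand equals
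$r_{\ell-1}$. The retained features of $v$ then span the same subspace of
$L^2(P_X)$ as all of $\phi_{\ell-1}$, and this subspace contains~$h_v$.
Regressing $h_v$ on them leaves no residual. By induction on the layer, making
these replacements changes no node, almost surely.
\end{proof}

Thus the largest rank-free deletion has exactly $D-\sum_\ell n_\ell r_{\ell-1}$
coordinates, and it can be found without backpropagation. It may include atoms
of positive exposure, which an edge-by-edge rank test would keep.

\section{Discussion and Conclusion}
\label{sec:discussion}

\subsection{Conclusion}
In an irreducible standard KAN, a direction that is invisible at the output is
invisible at every hidden node. The full Fisher rank is therefore a sum of
one-layer Gram ranks. On connected support and below the width threshold, the
generic rank is the sum of the edge ranks minus the number of constant
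transfers. For splines alone, under~\eqref{eq:width}, the only additional loss
comes from hidden nodes that cross fewer than two knots.

\subsection{Related Work}
The model, the exposure, and the edge rank theorem are due to Tavory and
Feder~\cite{tf}. Fronzi proved global identifiability of analytic KANs with one
hidden layer, under nondegeneracy conditions and mainly with at least twice as
many inputs as hidden nodes~\cite{fronzi1,fronzi2}. The first of these papers
reports computed Jacobian ranks for small polynomial KANs and leaves deep
networks as a conjecture. Constant transfers and affine changes of hidden
coordinates appear there and, for one node, in~\cite{lcl}. Our statements are
infinitesimal and concern a fixed dictionary, and they hold at every depth.
Bagrow bounds the degrees of freedom of penalized KANs~\cite{bagrow}. A
rectangular Schoenberg-Whitney theorem for a single spline space is given
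in~\cite{tz}.

For perceptrons, Fukumizu showed that a shallow sigmoid network has positive
definite Fisher matrix exactly when it is irreducible~\cite{fukumizu}, and we
borrow his term. Recent rank theorems treat deep $\tanh$ networks~\cite{gt} and
deep monomial networks~\cite{kohn}. Clone conditions and the separation of
sigmoidal units by their complex poles come from this literature
\cite{sussmann,fefferman,fukumizu,vb}. We apply the pole argument at every
depth by means of Ax's theorem~\cite{ax}. Reading parameters from breakpoint
surfaces is familiar for ReLU networks~\cite{pl}. The Alexander-Hirschowitz
theorem has been applied to polynomial networks in~\cite{ktb,mm}.
Lemma~\ref{lem:growth} is a linear Cauchy-Davenport inequality, with the
standard Dyson transform proof; compare~\cite{hlx}.

\subsection{Limitations and Open Questions}
We assume an input density and either irreducibility or genericity. The edge
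theorem of~\cite{tf} needs neither. Theorem~\ref{thm:sample} concerns samples
drawn independently of~$\theta$, such as held-out data. For splines alone we do
not determine the rank outside~\eqref{eq:width}. This leaves out the cubic
$2\to5\to1$ architecture, although its augmented version is covered. Finally,
all results concern exact rank. We give no lower bound on the positive
eigenvalues, which can be very small because splines approximate SiLU well.

\appendices

\section{The Kernel with a SiLU Atom}
\label{app:kernel}

Fix a piece. All functions below lie in the fraction field of the real-analytic
functions on~$\R^n$. We use the following case of Ax's theorem
\cite[Thm.~3]{ax}. \emph{If $y_1,\ldots,y_M$ are real-analytic on $\R^n$ and
linearly independent over $\Q$ modulo constants, then the field
$\R(y_1,\ldots,y_M,e^{y_1},\ldots,e^{y_M})$ has transcendence degree at least
$M+\rank(\partial y_i/\partial x_p)$ over~$\R$.}

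Define
\[
\Lambda_\ell=\R+\Span_\Q\{h_u:u\in V_j,\ j<\ell\},\qquad
K_\ell=\R\big(x_1,\ldots,x_n,\ e^{\gamma}:\gamma\in\Lambda_\ell\big).
\]
For $u\in V_\ell$ we have $\sigma(h_u)\in K_{\ell+1}$. Induction on the layer,
using~\eqref{eq:tangent}, gives
\begin{equation}
\label{eq:fields}
h_u,\ \dot h_u\in K_\ell\quad(u\in V_\ell),\qquad
\Lambda_{\ell+1}\subseteq K_\ell .
\end{equation}

\begin{lemma}[New exponentials]
\label{lem:exp}
If $y_1,\ldots,y_r\in\Lambda_{\ell+1}$ are linearly independent over $\Q$
modulo $\Lambda_\ell$, then $e^{y_1},\ldots,e^{y_r}$ are algebraically
independent over $K_\ell$.
\end{lemma}

\begin{proof}
Extend the $y_i$ to a $\Q$-basis $y_1,\ldots,y_M$ of $\Lambda_{\ell+1}/\R$ that
also contains a basis of $\Lambda_\ell/\R$. Its Jacobian has rank $n$, because
$\Lambda_{\ell+1}$ contains the coordinates. By~\eqref{eq:fields} and Ax's
theorem, $K_{\ell+1}$ has transcendence degree at least $M+n$. But $K_{\ell+1}$
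is algebraic over $\R(x_1,\ldots,x_n,e^{y_1},\ldots,e^{y_M})$. These $M+n$
generators are therefore algebraically independent. The field $K_\ell$ is
algebraic over the field generated by the coordinates and the exponentials of
the basis of $\Lambda_\ell/\R$. The claim follows.
\end{proof}

For each clone class $C$, let $h_C$ be the function of one chosen member, and
write $h_u=\epsilon_uh_C$ with $\epsilon_u=\pm1$ for $u\in C$. We will use
\begin{equation}
\label{eq:silu}
S(-z)=S(z)-z,\qquad S'(-z)=1-S'(z),\qquad S'=\sigma+z\sigma-z\sigma^2 .
\end{equation}

\begin{lemma}[Independence within a layer]
\label{lem:gates}
Let $0\le\ell<L$, and suppose (I1) holds for the nodes of layers
$1,\ldots,\ell$. Then:
\begin{enumerate}
\item[(i)] $h_v\notin\Lambda_\ell$ for every $v\in V_\ell$; in particular,
$h_v$ is nonconstant;
\item[(ii)] the functions $1$, $\sigma(h_C)$, $\sigma(h_C)^2$, with $C$ ranging
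over the clone classes of $V_\ell$, are linearly independent over $K_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$. Part (i) is clear for $\ell=0$. For $\ell\ge1$,
\eqref{eq:silu} gives
\[
h_v\in\sum_{C\subseteq V_{\ell-1}}\Big(\sum_{u\in C}\alpha_{vu}\Big)
h_C\,\sigma(h_C)+K_{\ell-1}.
\]
By (I1) and the lemma for $\ell-1$, we get $h_v\notin K_{\ell-1}$. Since
$\Lambda_\ell\subseteq K_{\ell-1}$, this proves (i).

For (ii), suppose
\[
Z+\sum_{C\subseteq V_\ell}\big[B_C\,\sigma(h_C)+A_C\,\sigma(h_C)^2\big]=0
\]
with coefficients in $K_\ell$ that are not all zero. Then some pair
$(A_C,B_C)$ is nonzero. Discard the classes whose pair is zero. The remaining
$h_C$ generate a free abelian subgroup of the $\Q$-vector space
$\Lambda_{\ell+1}/\Lambda_\ell$. Let $y_1,\ldots,y_r$ represent a basis of it.
Then
\[
h_C=\nu_C\cdot y+\gamma_C,\qquad \nu_C\in\mathbb Z^r,\quad
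\gamma_C\in\Lambda_\ell,
\]
and $\nu_C\ne0$ by (i). After multiplication by $\prod_C(1+e^{-h_C})^2$, the
relation becomes a Laurent polynomial equation over $K_\ell$ in the $e^{y_i}$.
By Lemma~\ref{lem:exp}, it remains true when the $e^{y_i}$ are replaced by
indeterminates.

Choose $x^\circ\in\R^n$ at which all coefficients are defined, and at which
every nonzero function among $A_C$, $B_C$, and $\gamma_C\pm\gamma_{C'}$ takes a
nonzero value. Choose $\omega\in\R^r$ orthogonal to none of the nonzero vectors
among $\nu_C$ and $\nu_C\pm\nu_{C'}$. Put $\mu_C=\nu_C\cdot\omega\ne0$, and
denote values at $x^\circ$ by a superscript~$\circ$. The real pairs
$(\mu_C,\gamma_C^\circ)$ are distinct up to sign, since an equality would give
$h_C\equiv\pm h_{C'}$. Evaluate the coefficients at $x^\circ$ and set the $i$th
indeterminate to $e^{\omega_iz}$. This gives
\begin{equation}
\label{eq:poles}
Z^\circ+\sum_C\big[B_C^\circ\,\sigma(\mu_Cz+\gamma_C^\circ)
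+A_C^\circ\,\sigma(\mu_Cz+\gamma_C^\circ)^2\big]=0
\end{equation}
for real $z$, and hence as an identity of meromorphic functions on $\mathbb C$.

The poles of $\sigma$ are the odd multiples of $\mathrm i\pi$. Take $C$ with
$|\mu_C|$ maximal. Its term has a pole at
$z_0=(\mathrm i\pi-\gamma_C^\circ)/\mu_C$. If the term of $C'$ also has a pole
there, comparing imaginary parts shows that $\mu_{C'}/\mu_C$ is an odd integer,
hence $\pm1$. Comparing real parts then gives
$(\mu_{C'},\gamma_{C'}^\circ)=\pm(\mu_C,\gamma_C^\circ)$, so $C'=C$. The pole at
$z_0$ is therefore not cancelled, contradicting~\eqref{eq:poles}.
\end{proof}

\begin{proof}[Proof of sufficiency, Theorem~\ref{thm:kernel}(a)]
By Lemma~\ref{lem:gates}(i), Proposition~\ref{prop:pieces} applies. Let
$a\in\ker\FIM$ and fix a visited piece, so that $\dot\eta\equiv0$. Suppose
$\dot h_v\equiv0$ for all $v\in V_{\ell+1}$, where $1\le\ell<L$.
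By~\eqref{eq:fields} and~\eqref{eq:silu}, the right side of~\eqref{eq:tangent}
for $v$ is a $K_\ell$-linear combination of $1$, $\sigma(h_C)$, and
$\sigma(h_C)^2$. The coefficient of $\sigma(h_C)^2$ is
\[
-h_C\sum_{u\in C}\alpha_{vu}\,\epsilon_u\dot h_u .
\]
It vanishes by Lemma~\ref{lem:gates}(ii), and $h_C\not\equiv0$. Thus
$\sum_{u\in C}\alpha_{vu}\epsilon_u\dot h_u\equiv0$ for every
$v\in V_{\ell+1}$. By (I2), $\dot h_u\equiv0$ for every $u\in V_\ell$.
Descending through the layers gives $a\in\Null$. The reverse inclusion is in
Proposition~\ref{prop:pieces}.
\end{proof}

\begin{proof}[Proof of necessity, Theorem~\ref{thm:kernel}(b)]
In the given piece, each $g_{vu}$ may be any polynomial of degree at most~$k$.
Let $C\subseteq V_\ell$ violate (I2), so that $\sum_{u\in C}t_u\alpha_{vu}=0$
for all $v$, with real $t_u$ not all zero. Add constants on incoming edges to
make $\dot h_u=\epsilon_ut_u$ for $u\in C$, leaving all other tangents in layers
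up to $\ell$ zero. For $v\in V_{\ell+1}$, \eqref{eq:silu} gives
\[
\sum_{u\in C}f_{vu}'(h_u)\dot h_u
=S'(h_C)\sum_{u\in C}t_u\alpha_{vu}+q_v(h_C)=q_v(h_C),
\]
where $q_v$ is a polynomial of degree at most $k$. Perturb the edge from the
chosen member of $C$ to $v$ by $-q_v$. All tangents after layer $\ell$ then
vanish. This direction is Fisher-null for the conditioned distribution, and it
is not in $\Null$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(c)]
Fix any piece. The clone classes of $V_0$ are singletons. Suppose the same is
true before a hidden layer $\ell$. Then (I1) holds through layer $\ell$, because
the incoming vectors are nonzero. An identity $h_v\equiv\epsilon h_{v'}$ in
layer $\ell$, with $\epsilon=\pm1$, is a relation over $K_{\ell-1}$ in which
$\sigma(h_u)$ has coefficient $(\alpha_{vu}-\epsilon\alpha_{v'u})h_u$. By
Lemma~\ref{lem:gates}, the two incoming vectors agree up to sign, so $v=v'$.
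Thus all classes are singletons, and (I2) says only that the outgoing vectors
are nonzero.
\end{proof}

\section{Ranks of the Layer Gram Matrices}
\label{app:count}

We work in the connected setting, with either dictionary. Outside $\Basic$,
redefine each spline by continuing its first and last polynomial in~$\Basic$.
This changes nothing for $\theta\in\Theta$. The spline space is now spanned by
$1,z,\ldots,z^k$ and the functions $(z-\tau)_+^k$ for the knots
$\tau\in\Basic$. In this appendix and the next, ``knot'' refers to these knots
only, and there may be none. We prove our claims for almost every
$\theta\in\R^D$ in this model.

For each pattern, the map from $\theta$ to the coefficients of the piece is
linear and onto. A property of almost every piece therefore holds in all
pieces, for almost every~$\theta$. In the piece whose edges are all the
identity, $\nabla_xh_v\not\equiv0$ and $W_v\not\equiv0$ for every node. By
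analyticity in the coefficients, we may assume this in all pieces. We may also
assume that every $(z-\tau)_+^k$ has a nonzero coefficient in every $f_{vu}$.
In the augmented case, we assume that the real numbers $\alpha_{vu}$ are
linearly independent over~$\Q$, so Theorem~\ref{thm:kernel}(c) applies.

Under these assumptions, $W_v\ne0$ almost surely, and the law of $h_u(X)$ has no
atoms and charges every open subinterval of $h_u(\Omega)$. For
$\theta\in\Theta$, this range meets $\kappa_u+1$ consecutive open knot
intervals. Each edge leaving $u$ therefore has exactly $G_u$ exposed atoms.

A \emph{crossing} on a path is a point at which some non-output node sits at a
knot. A polygonal path is \emph{clean} if:
\begin{itemize}
\item it has finitely many crossings, none at a vertex or endpoint;
\item at each crossing, exactly one non-output node sits at a knot;
\item that node, and every node of a later layer, has nonzero derivative along
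the path at the crossing.
\end{itemize}

\begin{lemma}[Clean paths]
\label{lem:paths}
For almost every $\theta$, any two nonempty open subsets of $\Omega$ are joined
by a clean path in~$\Omega$.
\end{lemma}

\begin{proof}
Choose a countable dense set in $\Omega$ with the following properties. Its
points avoid the hyperplanes $\{x_p=\tau\}$. On a segment between two of its
points, no coordinate is constant and no point lies on two such hyperplanes. An
independent uniform sequence has these properties almost surely. Since $\Omega$
is open and connected, any two points of the set are joined by a polygonal path
in $\Omega$ with vertices in the set. It therefore suffices to show that one
such segment is clean for almost every~$\theta$.

Choose the incoming coefficients one node at a time, in order of layers. Suppose
the conditions hold for the nodes chosen so far, and let $v\in V_\ell$ be next.
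At each crossing of a node before layer $\ell$, some node of $V_{\ell-1}$ has
nonzero derivative. The derivative of $h_v$ there is thus a nonzero linear
function of the coefficients entering $v$, and it is nonzero for almost all of
them.

Adding a constant to $h_v$ preserves these derivatives. The function $h_v$ is
$C^1$ on the segment. By Sard's theorem, for almost every added constant, each
knot is a regular value of $h_v$, and it is attained neither at an endpoint nor
at one of the finitely many earlier crossings. A regular value is attained only
finitely often on a compact segment. Fubini's theorem completes the induction.
\end{proof}

From now on we also assume the conclusion of Lemma~\ref{lem:paths}.

\begin{lemma}[Breaks do not cancel]
\label{lem:breaks}
Let $\ell<L$. For $u\in V_\ell$, let $\psi_u$ be a multiple of $S$ plus a
piecewise polynomial with breaks only at knots. If $\sum_u\psi_u(h_u)$ is
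constant on $\Omega$, then the two polynomials of $\psi_u$ adjacent to any knot
crossed by $u$ are equal.
\end{lemma}

\begin{proof}
Let $u$ cross $\tau$, and join $\{h_u<\tau\}$ to $\{h_u>\tau\}$ by a clean path.
It contains a point at which $h_u=\tau$, $\nabla h_u\ne0$, and no other
non-output node sits at a knot. On a small ball around this point, $h_u$ and all
other summands are analytic. Using either polynomial of $\psi_u$ throughout the
ball gives an analytic sum that equals the constant on a nonempty open set,
hence on the ball. The difference of the two polynomials therefore vanishes on
an interval of values of~$h_u$.
\end{proof}

\begin{lemma}[Growth of products]
\label{lem:growth}
Let $A$ and $B$ be finite-dimensional spaces of bounded continuous functions on
$\Omega$, both containing~$1$. The span $AB$ of their products satisfies
$\dim AB\ge\dim A+\dim B-1$.
\end{lemma}

\begin{proof}
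We use induction on $\dim B$; the case $\dim B=1$ is trivial. Otherwise $B$
contains a nonconstant function. Its range is an interval, so its powers are
linearly independent. Hence $AB\not\subseteq A$. The elements $q\in A$ with
$\inf q>0$ span $A$, so one of them has $qB\not\subseteq A$. Put $A'=A+qB$ and
$B'=B\cap q^{-1}A$. Both contain $1$, and $B'\subsetneq B$. Since
$qB'=A\cap qB$, we have $\dim A'+\dim B'=\dim A+\dim B$ and $A'B'\subseteq AB$.
Apply the induction hypothesis to $A'$ and $B'$.
\end{proof}

\begin{proposition}[Layer ranks]
\label{prop:layer}
For almost every $\theta$ we have $r_0=\bar r_0$, and each hidden layer
satisfies $d_{\ell-1,j}\ge d_{\ell-1,1}=r_{\ell-1}-1$ for $j\ge1$ and
\begin{equation}
\label{eq:bounds}
(n_\ell-d_{\ell-1,1})_+\le\bar r_\ell-r_\ell
\le\sum_{j=1}^k(n_\ell-d_{\ell-1,j})_+ .
\end{equation}
For the augmented dictionary, the right inequality is an equality. For either
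dictionary, $r_\ell=\bar r_\ell$ for all $\ell<L$ if and only if
$n_\ell<\bar r_{\ell-1}$ for every hidden layer.
\end{proposition}

\begin{proof}
The features are continuous, so $r_\ell=\dim F_\ell$. Let
$\mathcal P_\ell=\Span\{h_u^j:u\in V_\ell,\ 0\le j\le k\}$. The space $F_\ell$
is spanned by $\mathcal P_\ell$, the functions $(h_u-\tau)_+^k$ for crossed
knots, and the $S(h_u)$ if present. In a relation among them, the truncated
powers have zero coefficients by Lemma~\ref{lem:breaks}. The $S(h_u)$ have zero
coefficients by Lemma~\ref{lem:gates}(ii). Hence
\[
\bar r_\ell-r_\ell=1+kn_\ell-\dim\mathcal P_\ell .
\]
For $\ell=0$ the right side is zero.

Now let $\ell\ge1$, fix the coefficients of the earlier layers, and abbreviate
$F=F_{\ell-1}$ and $d_j=d_{\ell-1,j}$. Lemma~\ref{lem:growth}, applied to
$F^{j-1}$ and $F$, gives $d_j\ge d_1$. The left inequality in~\eqref{eq:bounds}
holds because $1$ and all $h_u$, $u\in V_\ell$, lie in~$F$.

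As their incoming coefficients vary, the $h_u$ range independently over~$F$. By
polarization, the $j$th powers of elements of $F$ span $F^j$. So, for some
choice, the $h_u^j$ have rank $\min(n_\ell,d_j)$ in $F^j/F^{j-1}$. This is the
nonvanishing of a polynomial minor, so it holds for almost every choice,
simultaneously for all $j\le k$. Therefore
\begin{equation}
\label{eq:powers}
\dim\mathcal P_\ell\ge1+\sum_{j=1}^k\min(n_\ell,d_j),
\end{equation}
which is the right inequality in~\eqref{eq:bounds}.

Consider the augmented dictionary. The functions $h_u$, $u\in V_{\ell-1}$, are
linearly independent over $\Q$ modulo $\Lambda_{\ell-1}$. This is clear for
$\ell=1$. For $\ell\ge2$, a relation
$\sum_uq_uh_u\in\Lambda_{\ell-1}\subseteq K_{\ell-2}$ gives
$\sum_uq_u\alpha_{uu'}=0$ for $u'\in V_{\ell-2}$ by Lemma~\ref{lem:gates}, so
all $q_u$ vanish. By Lemma~\ref{lem:exp}, the $S(h_u)$ are algebraically
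independent over $K_{\ell-1}$ in every piece.

Let $Y$ be one of these $S(h_u)$, and let $U$ be the span of all the other
entries of $\phi_{\ell-1}$. In each visited piece, $Y$ is transcendental over
the field generated by~$U$. Consequently
\[
F^j=\bigoplus_{i=0}^jY^iU^{j-i},\qquad d_j=\dim U^j .
\]
Since $1\in U$, the sequence $d_j$ is nondecreasing. Let $t\le k$ be the last
index with $d_t\le n_\ell$, or $t=0$ if there is none. Then
\[
\dim\mathcal P_\ell\le\dim F^t+(k-t)n_\ell=1+\sum_{j=1}^k\min(n_\ell,d_j),
\]
so \eqref{eq:powers} is an equality.

Finally, \eqref{eq:bounds} and $d_j\ge d_1$ show that $r_\ell=\bar r_\ell$ if
and only if $n_\ell<r_{\ell-1}$. Induction on $\ell$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Theorem~\ref{thm:kernel} gives~\eqref{eq:kernel}, and
Proposition~\ref{prop:layer} gives~\eqref{eq:layer}. The right side
of~\eqref{eq:count} equals $\sum_\ell n_\ell\bar r_{\ell-1}$. Since
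$r_\ell\le\bar r_\ell$, it equals the rank exactly when $r_\ell=\bar r_\ell$ for
all $\ell<L$. The last claim follows from
$\bar r_{\ell-1}\ge1+(k+1)n_{\ell-1}$.
\end{proof}

\section{The Kernel for Splines Alone}
\label{app:pure}

We use the Alexander-Hirschowitz theorem in its dual form~\cite{ah,bo}.
\emph{For $k\ge3$ and general linear forms $L_1,\ldots,L_t$ in $y_1,\ldots,y_m$,
the forms $L_i^{k-1}y_p$ span a space of dimension
$\min\{mt,\binom{m+k-1}{k}\}$, unless $(k,m,t)$ is $(3,5,7)$, $(4,3,5)$,
$(4,4,9)$, or $(4,5,14)$.} All four exceptions have $mt\ge\binom{m+k-1}{k}$.

In a piece, let $A_{vu}$ be the coefficient of $z^k$ in $f_{vu}$. For
$v\in V_\ell$, the polynomials $h_v$ and $\dot h_v$ have degree at most
$k^\ell$. The homogeneous part $H_v$ of $h_v$ in degree $k^\ell$ satisfies
$H_v=\sum_uA_{vu}H_u^k$.

\begin{lemma}[No relations of low degree]
\label{lem:syzygy}
Assume $k\ge3$ and \eqref{eq:width}. For almost every $A$ and each hidden layer
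$\ell$, the only polynomials $Q_u$ of degree at most $k^\ell$ satisfying
$\sum_{u\in V_\ell}H_u^{k-1}Q_u=0$ are $Q_u=0$.
\end{lemma}

\begin{proof}
The claim is that a matrix with entries polynomial in $A$ is injective, so for
each $\ell$ one example suffices. Put $m=m_\ell$, $\Delta=k^\ell$, and
$y_p=x_p^\Delta$ for $p\le m$. Choose $A$ so that, for $j<\ell$, the first $m$
nodes of layer $j$ have leading parts $x_1^{k^j},\ldots,x_m^{k^j}$. We may then
take $H_u=L_u(y)$, $u\in V_\ell$, for arbitrary linear forms $L_u$.

Choose them so that the forms $L_u^{k-1}y_p$ are linearly independent. If
$n_\ell\le m$, distinct coordinates do this, since $k\ge3$. Otherwise use the
Alexander-Hirschowitz theorem; the forms can be taken real because independence
is the nonvanishing of a minor. The $L_u^{k-1}$ are then independent as well.

The ring $\R[x]$ is free over $\R[y]$, with basis the monomials $x^\beta$ having
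$\beta_p<\Delta$ for $p\le m$. Write $Q_u=\sum_\beta x^\beta Q_{u\beta}(y)$.
Since $\deg Q_u\le\Delta$, each $Q_{u\beta}$ has degree at most one in~$y$. The
relation splits into $\sum_uL_u^{k-1}Q_{u\beta}=0$ for each $\beta$, which
forces $Q_{u\beta}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Keep the assumptions of Appendix~\ref{app:count}. Assume also that, in every
piece, all $A_{vu}$ are nonzero and the conclusion of Lemma~\ref{lem:syzygy}
holds. This excludes a null set of parameters. Let $a\in\ker\FIM$.

\emph{Step 1: affine relations in a visited piece.}
Let $\ell$ be a hidden layer, and suppose that some $v\in V_{\ell+1}$ satisfies
$\dot h_v=\xi+\zeta h_v$ with real $\xi,\zeta$. The output node does so with
$\xi=\zeta=0$. By~\eqref{eq:tangent},
\[
\sum_{u\in V_\ell}\big[f_{vu}'(h_u)\dot h_u+q_u(h_u)\big]=0,\qquad
q_u=g_{vu}-\zeta f_{vu}-\xi/n_\ell .
\]
The polynomial $f_{vu}'$ has degree exactly $k-1$. Division gives
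$q_u=-\lambda_uf_{vu}'+\chi_u$, with $\lambda_u$ affine and
$\deg\chi_u\le k-2$. Put $Z_u=\dot h_u-\lambda_u(h_u)$, a polynomial of degree
at most $k^\ell$. Then
\[
\sum_uf_{vu}'(h_u)Z_u=-\sum_u\chi_u(h_u).
\]
Suppose some $Z_u$ is nonzero. Let $\delta$ be the largest degree among them,
and let $Q_u$ be the part of $Z_u$ in degree~$\delta$. The right side has degree
at most $(k-2)k^\ell$. The terms of degree $(k-1)k^\ell+\delta$ therefore give
$\sum_ukA_{vu}H_u^{k-1}Q_u=0$, contradicting Lemma~\ref{lem:syzygy}. Hence
$\dot h_u=\lambda_u(h_u)$ for all $u\in V_\ell$. By downward induction, this
holds for every hidden node.

\emph{Step 2: the relation is the same in all cells.}
Fix a hidden node $u\in V_\ell$. Since $k\ge3$, the edge functions are $C^2$,
so $h_u$ and $\dot h_u$ are $C^1$ on~$\Omega$. Follow a clean path. A point that
is not a crossing has a neighborhood inside one visited cell. There $\lambda_u$
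is unique, because $h_u$ is nonconstant. So $\lambda_u$ can change only at
crossings.

Near a crossing of a node in layer $\ell$ or later, $h_u$ and $\dot h_u$ are
polynomials, and the relation extends from one side to the other. At a crossing
in an earlier layer, $h_u$ has nonzero derivative along the path. On both sides,
the slope of $\lambda_u$ equals the ratio of the derivatives of $\dot h_u$ and
$h_u$ at the crossing. Continuity then gives equal intercepts. By
Lemma~\ref{lem:paths}, one $\lambda_u$ serves at all points where no non-output
node sits at a knot. These points are dense, so $\dot h_u=\lambda_u(h_u)$
on~$\Omega$.

\emph{Step 3: crossed knots are fixed.}
Let $v\in V_{\ell+1}$, with $\dot h_v=\xi+\zeta h_v$ on~$\Omega$.
By~\eqref{eq:tangent}, the functions
$\psi_u=\lambda_uf_{vu}'+g_{vu}-\zeta f_{vu}$ satisfy $\sum_u\psi_u(h_u)=\xi$.
Let $u$ cross $\tau$, and let $\beta\ne0$ be the coefficient of $(z-\tau)_+^k$
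in $f_{vu}$. The two polynomials of $\psi_u$ at $\tau$ differ by
\[
k\beta\,\lambda_u(z)(z-\tau)^{k-1}+\beta'(z-\tau)^k
\]
for some real $\beta'$. This difference is zero by Lemma~\ref{lem:breaks}, so
$\lambda_u(\tau)=0$.

\emph{Step 4: every family occurs.}
Let $u\in V_\ell$ be hidden, and let $\lambda(z)=\xi+\zeta z$ vanish at the
knots it crosses. At such a knot,
$\lambda(z)(z-\tau)_+^{k-1}=\zeta(z-\tau)_+^k$. Thus $\lambda f_{vu}'$ agrees on
$h_u(\Omega)$ with an element of the spline space, and we take $g_{vu}$ to be
the negative of that element. On the incoming edges take
$g_{uu'}=\zeta f_{uu'}+\xi/n_{\ell-1}$, and leave all other edges unperturbed.
By~\eqref{eq:tangent}, $\dot h_u=\lambda(h_u)$ and every other tangent is zero.
Sums of these directions realize every family.

The linear map $a\mapsto(\lambda_u)$ on $\ker\FIM$ has kernel $\Null$, by
Proposition~\ref{prop:pieces}. The affine functions vanishing at $\kappa_u$
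points form a space of dimension $(2-\kappa_u)_+$. This proves~\eqref{eq:pure}.
The last claim is part of Proposition~\ref{prop:layer}.
\end{proof}

The next two examples show the role of the hypotheses. In both, $L=2$ and each
non-output node stays inside one knot interval. For a small ball $\Omega$, this
happens on a nonempty open set of parameters.

\begin{example}[Quadratic splines]
Let $k=2$ and $n=n_1=2$, with hidden nodes $h_1,h_2$ and outer functions
$f_1,f_2$. Both $f_i'$ are affine, so the incoming edges can realize
$\dot h_1=f_2'(h_2)$ and $\dot h_2=-f_1'(h_1)$. This direction is Fisher-null,
but for almost every such network $\dot h_1$ is not affine in~$h_1$. It is an
infinitesimal version of the rotation in~\cite[Ex.~9]{fronzi1}.
\end{example}

\begin{example}[The order of the width condition]
Here $r_0=kn+1$, and every entry of $J$ lies in $F_0^k$. Hence
$\rank\FIM\le\binom{kn+k}{k}$. The right side of~\eqref{eq:pure} equals
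$n_1(kn-1)+r_1$ with $r_1\ge1$. The formula therefore fails once
$n_1\ge\binom{kn+k}{k}/(kn-1)$. For fixed $k$, this bound has order $n^{k-1}$,
as does the width allowed by~\eqref{eq:width}.
\end{example}

\section{The Empirical Rank}
\label{app:sample}

We use the deficiency form of Rado's theorem~\cite{rado,perfect}. \emph{For
nonempty subsets $Y_1,\ldots,Y_N$ of a finite-dimensional vector space,}
\[
\max_{y_t\in Y_t}\dim\Span\{y_1,\ldots,y_N\}
=\min_T\Big\{N-|T|+\dim\Span\bigcup_{t\in T}Y_t\Big\}.
\]
The case of infinite sets follows by passing to finite spanning subsets that
contain a maximizing choice.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Condition on the samples having given visited patterns $c_1,\ldots,c_N$. Their
joint law still has a density. Let $J^c$ be the parameter gradient of the piece
of~$c$. Since $w>0$, the rank of $\widehat\FIM$ is that of the matrix with
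columns $J^{c_t}(X_t)$. Its minors are analytic on $(\R^n)^N$, so almost surely
it has its maximal rank over $(\R^n)^N$.

Apply Rado's theorem to $Y_t=J^{c_t}(\R^n)$. For nonempty $T$,
Proposition~\ref{prop:pieces} identifies the orthogonal complement of
$\bigcup_{t\in T}Y_t$ with the Fisher kernel for $P_X$ conditioned on the cells
of~$T$. The network remains irreducible under this conditioning. By
Theorem~\ref{thm:kernel}(a), the span has dimension
$\sum_\ell n_\ell r_{\ell-1}(T)$. This proves~\eqref{eq:sample}.

For~\eqref{eq:clusters}, regard a piece as a network with no knots, and apply
Proposition~\ref{prop:layer} to it on a ball. There
$\bar r_\ell=1+(k+1)n_\ell$, so the width hypothesis gives
$r_\ell=\bar r_\ell$. Thus, for almost every $\theta$ and every pattern inside
$\Basic$, the functions
\[
1,\qquad h_u^j\ \ (1\le j\le k),\qquad S(h_u)\qquad\qquad(u\in V_\ell)
\]
are linearly independent in the piece. A relation $\sum_ug_u(h_u)=0$ therefore
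holds on the cell of $X_t$ exactly when each $g_u$ has zero SiLU coefficient and
is constant on its assigned interval, and these constants sum to zero.

A spline is constant on a knot interval in $\Basic$ exactly when its $k+1$
active coefficients all equal that constant. Almost surely, sample $t$ hits
precisely the active B-splines and the SiLU atom at each node. Hence a relation
on all the cells of $T$ is specified by arbitrary coefficients on the pairs not
hit by $T$, together with one value per cluster, where the vector of these values
lies in $\ker M_\ell(T)$. The nullity of the conditioned Gram matrix is thus
$n_\ell G-G_\ell(T)+\dim\ker M_\ell(T)$, which gives~\eqref{eq:clusters}.
\end{proof}

\end{document}
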